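# From Stationarity to High-Probability Generalization: Optimal Bounds for Stationary-Point Learning Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lei, Wang and Yuan recently bounded the expected generalization gap of a nonconvex learning algorithm through an algorithm-dependent curvature quantity, evaluated after one training example is replaced. Their bound multiplies the squared stationarity error by the sample size $n$, and they left high-probability guarantees open. In this paper, we evaluate the same quantity after at most $k$ replacements and determine what it implies for every $k$. We prove a high-probability bound for arbitrary algorithms in which the factor $n$ becomes $n/k$. It requires no convexity, smoothness, Lipschitz continuity, uniform stability or convergence to a minimizer. For bounded Lipschitz losses, we prove lower bounds that match every term up to universal constants, both in probability and in expectation. In particular, one replacement gives no tail guarantee, and order $\sqrt n$ replacements are necessary and sufficient for the rate $n^{-1/2}$ at fixed confidence.**

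***Index Terms*—Learning theory, algorithmic stability, high-probability bound, nonconvex learning, lower bound**

## I. Introduction

A learning algorithm sees a finite sample, but its output is judged on new data. The difference between the two performances is the generalization gap. Algorithmic stability controls this gap through the response of the algorithm to changes in the sample [2], [3]. For gradient methods, the classical analysis works best for convex losses [4]. The Polyak–Łojasiewicz (PL) condition extends it to some nonconvex problems [5], [6], but only to those whose stationary points are global minimizers.

Lei, Wang and Yuan [1] removed this restriction. They replace the PL parameter by a quantity $\beta_{S,\mathbf w}$ that compares a model $\mathbf w$ with the algorithm's own output $A(S)$. Their main result [1, Theorem IV.3] states that the gap $\Delta(S)$ of a symmetric algorithm satisfies

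$$
\mathbb E[\Delta(S)]\le \mathbb E\Big[\frac{2\|\nabla f(A(S);\mathbf z_1)\|_2^2+2\|\nabla f(A(S);\mathbf z_1')\|_2^2}{n\beta_{S_1,A(S)}}+\frac{n\|\nabla F_S(A(S))\|_2^2}{\beta_{S_1,A(S)}}\Big]. \tag{I.1}
$$

Here $f$ is the loss, $F_S$ is the empirical risk, and $S_1$ is $S$ with $\mathbf z_1$ replaced by an independent copy $\mathbf z_1'$.

This result has two limitations. First, it says nothing about an individual sample. The gap can have either sign, so even Markov's inequality does not apply, and [1] poses high-probability bounds as an open problem. Second, the squared stationarity error is multiplied by $n$, which is costly when optimization converges sublinearly.

We show that both limitations are governed by the number $k$ of examples that may be replaced. Our main contributions are as follows.

- We prove a high-probability bound for every algorithm. To illustrate it, suppose the loss is $G$-Lipschitz with values in $[0,M]$, the output has empirical gradient norm at most $\varepsilon$, and the quantity of [1] is at least $\beta$ within $k$ replacements. With probability at least $1-\delta$, the gap is at most a universal constant times

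$$
\Psi:=\frac{G^2\log(1/\delta)}{n\beta}+\frac{G\varepsilon}{\beta}+\frac{n\varepsilon^2}{k\beta}+\frac{M\log(1/\delta)}{k}+M\sqrt{\frac{\log(1/\delta)}{n}}. \tag{I.2}
$$

- The general theorem needs its hypotheses only around the observed sample. It uses averaged gradient norms in place of $G$ and allows unbounded losses.
- We prove that $\min\{M,\Psi\}$ is optimal in all parameters simultaneously. Hence the passage from one replacement to several cannot be avoided.
- We determine the optimal bound in expectation for every $k$. The underlying inequality contains Eq. (I.1) as the case $k=1$.
- We apply the results to gradient descent. We also show that the optimal tail bound for uniformly stable algorithms [9] holds under a weaker, one-sided condition.

Section II reviews related work and Section III gives the background. Section IV states the main results and Section V gives applications. The proofs are in Section VI, and Section VII concludes the paper.

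## II. Related Work

### A. Stability and Generalization

On-average stability controls the expected gap [3]. Exponential tails are usually derived from uniform stability [2], although distribution-dependent relaxations exist [12], [13]. After the advances in [7], [8], Nguyen-Cung and Nguyen [9] proved that a $\gamma$-uniformly stable algorithm with losses in $[0,M]$ has a gap of order at most

$$
\gamma\log(1/\delta)+M\sqrt{\log(1/\delta)/n} \tag{II.1}
$$

with probability at least $1-\delta$. This order is optimal [10], [11]. Uniform stability bounds the change of the loss in absolute value at every test point. The quantity of [1] only bounds from above the training loss saved by retraining, so Eq. (II.1) does not apply to it.

Our proof is closest to that of [9], which interprets a product over a discrete cube as the expected number of fixed points of a random threshold map. We use Gibbs weights on random subcubes in place of fixed points. This accommodates a one-sided hypothesis with an additive error.

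### B. Stability Analysis of Nonconvex Learning

Stability under the PL and quadratic growth conditions was studied in [5], [6]. Bounds in expectation involving local curvature appear in [14], [17]. Fast high-probability rates are known under strong convexity [15], and under gradient stability together with a population PL condition [16]. The recent work [10] sharpens these results and also treats empirical quadratic growth and PL conditions without assuming a stable choice of minimizer.

These fast rates use curvature relative to global minimizers. Under such hypotheses they can be smaller than our bounds. Our setting is that of [1], where the output may be far from every global minimizer.

## III. Background

Let $S=(\mathbf z_1,\dots,\mathbf z_n)$ and $S'=(\mathbf z_1',\dots,\mathbf z_n')$ be independent i.i.d. samples from a distribution $\rho$ on $\mathcal Z$. For $J\subseteq[n]$, let $S_J$ be $S$ with $\mathbf z_i$ replaced by $\mathbf z_i'$ for all $i\in J$.

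The loss $f(\mathbf w;\mathbf z)$ is differentiable in $\mathbf w\in\mathbb R^d$. We assume that $f(\mathbf w;\cdot)$ and $\|\nabla f(\mathbf w;\cdot)\|_2$ are square integrable for each $\mathbf w$, and that all maps are measurable. Define

$$
F_S(\mathbf w)=\frac1n\sum_{i=1}^n f(\mathbf w;\mathbf z_i),\qquad F(\mathbf w)=\mathbb E_{\mathbf z}[f(\mathbf w;\mathbf z)],\qquad \Delta(S)=F(A(S))-F_S(A(S)).
$$

The algorithm $A:\mathcal Z^n\to\mathbb R^d$ need not be symmetric. A randomized algorithm is covered by conditioning on its seed and using that seed for all samples.

We write $\lesssim$ and $\asymp$ for comparisons up to universal constants, and $x_+=\max\{x,0\}$. For $u\in\mathbb R^n$ we write $u_J=\sum_{i\in J}u_i$. For $a\ge0$ we set $a/\infty=0$ and $a/0=\infty$.

**Definition III.1** (Algorithm-dependent quantity [1])**.** For a sample $\widetilde S$ and a model $\mathbf w$, let

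$$
\beta_{\widetilde S,\mathbf w}=\frac{\|\nabla F_{\widetilde S}(\mathbf w)\|_2^2}{2\big(F_{\widetilde S}(\mathbf w)-F_{\widetilde S}(A(\widetilde S))\big)_+}\in[0,\infty].
$$

We also use the total training loss and the *retraining gain*,

$$
V(S)=nF_S(A(S)),\qquad R(S,\widetilde S)=n\big(F_{\widetilde S}(A(S))-F_{\widetilde S}(A(\widetilde S))\big).
$$

Put $\varepsilon_S=\|\nabla F_S(A(S))\|_2$ and

$$
b_i=f(A(S);\mathbf z_i')-f(A(S);\mathbf z_i),\qquad v_i=\|\nabla f(A(S);\mathbf z_i')-\nabla f(A(S);\mathbf z_i)\|_2 .
$$

The definitions give

$$
R(S,S_J)=b_J+V(S)-V(S_J). \tag{III.1}
$$

Since $\|\nabla F_{S_J}(A(S))\|_2\le\varepsilon_S+v_J/n$, they also give

$$
R(S,S_J)\le\frac{n\|\nabla F_{S_J}(A(S))\|_2^2}{2\beta_{S_J,A(S)}}\le\frac{n\varepsilon_S^2+v_J^2/n}{\beta_{S_J,A(S)}}. \tag{III.2}
$$

## IV. Main Results

### A. Algorithm-dependent Generalization Bounds

We first extend the quantity in Eq. (I.1) to several replacements.

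**Definition IV.1** (Radius-$k$ quantity)**.** For $k\in[n]$, let

$$
\beta_k(S)=\sup\Big\{\beta\ge0:\ \mathbb P_{S'}\Big(\min_{1\le|J|\le k}\beta_{S_J,A(S)}\ge\beta\Big)\ge\frac12\Big\}.
$$

This is a conditional median, and the supremum is attained in $[0,\infty]$. It involves gradients only at the point $A(S)$. For a truncation level $M>0$, define

$$
G_S^2=\frac1n\sum_{i=1}^n\mathbb E_{S'}[v_i^2],\qquad \sigma_S^2=\frac1n\sum_{i=1}^n\mathbb E_{S'}[b_i^2],\qquad \tau_M(S)=\frac1n\sum_{i=1}^n\mathbb E_{S'}[(b_i-M)_+].
$$

If $0\le f\le M$, then $\tau_M(S)=0$ and $\sigma_S\le M$. The counterparts of the two terms in Eq. (I.1) are

$$
\gamma_S=\frac{G_S^2}{n\beta_k(S)},\qquad D_S=\frac{n\varepsilon_S^2}{\beta_k(S)}.
$$

**Theorem IV.2.** *There is a universal constant $C$ with the following property. Let $A$ be any algorithm. Fix $k\in[n]$, $\gamma,D,\sigma\ge0$, $M>0$ and $\delta\in(0,1/e]$, and put $\ell=\log(1/\delta)$. With probability at least $1-\delta$, if $\gamma_S\le\gamma$, $D_S\le D$ and $\sigma_S\le\sigma$, then*

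$$
\Delta(S)\le\tau_M(S)+C\Big(\gamma\ell+\sqrt{\gamma D}+\frac{D+M\ell}{k}+\sigma\sqrt{\frac\ell n}\Big). \tag{IV.1}
$$

Nothing is assumed about the probability that the three conditions hold. For bounded losses, the parameters can also be chosen after seeing the sample.

**Corollary IV.3.** *Let $0\le f\le M$, $\delta\in(0,1/e]$ and $\bar\ell=\log(\log(en)/\delta)$. For any algorithm, with probability at least $1-\delta$, simultaneously for all $k\in[n]$,*

$$
\Delta(S)\lesssim\frac1{\beta_k(S)}\Big(\frac{G_S^2\bar\ell}{n}+G_S\varepsilon_S+\frac{n\varepsilon_S^2}{k}\Big)+\frac{M\bar\ell}{k}+\sigma_S\sqrt{\frac{\bar\ell}{n}}.
$$

**Remark IV.4** (Comparison with [1])**.** Eq. (I.1) has the form $\gamma+D$ and holds in expectation. Eq. (IV.1) holds with high probability and replaces $D$ by $D/k+\sqrt{\gamma D}$. Once $k\ge n\varepsilon_S/G_S$, the stationarity error contributes only $G_S\varepsilon_S/\beta_k(S)$, with no factor of $n$. A term of this form appears in [5] under the global PL condition. The price is that $\beta_k(S)$ may decrease with $k$. Theorem IV.8 shows that this price must be paid.

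**Remark IV.5** (Unbounded losses)**.** We have $\tau_M(S)\le\sigma_S^2/(4M)$. Choosing $M=\sigma\sqrt{k/\ell}$ for $\sigma>0$ turns Eq. (IV.1) into $\Delta(S)\lesssim\gamma\ell+\sqrt{\gamma D}+D/k+\sigma\sqrt{\ell/k}$. This needs only second moments.

In expectation, the argument of [1] extends directly to blocks.

**Proposition IV.6.** *Suppose $f(A(S);\mathbf z_i)$ and $f(A(S);\mathbf z_i')$ are integrable for all $i$. Let $I$ be an independent, uniformly random $k$-subset of $[n]$. Then*

$$
\mathbb E[\Delta(S)]\le\mathbb E\Big[\frac1{\beta_{S_I,A(S)}}\Big(\frac1n\sum_{i\in I}v_i^2+\frac nk\varepsilon_S^2\Big)\Big].
$$

For $k=1$ and symmetric $A$, this implies Eq. (I.1).

### B. Optimality of the Bounds

**Definition IV.7.** Let $k\in[n]$, $M,G>0$, $\varepsilon\in[0,G]$ and $\beta\in(0,\infty]$. The class $\mathcal C$ consists of all triples $(\rho,f,A)$ such that

1. $0\le f\le M$ and $\|\nabla f\|_2\le G$;
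2. $\varepsilon_S\le\varepsilon$ for all $S$;
3. $\beta_{\widetilde S,A(S)}\ge\beta$ whenever $S$ and $\widetilde S$ differ in at most $k$ positions.

**Theorem IV.8.** *There are universal constants $c,C>0$ such that the following hold for all parameters in Definition IV.7 and all $\delta\in(0,e^{-4}]$, with $\Psi$ as in Eq.* (I.2)*.*

*(a) Every triple in $\mathcal C$ satisfies $\mathbb P(\Delta(S)>C\min\{M,\Psi\})\le\delta$.*

*(b) Some triple in $\mathcal C$ satisfies $\mathbb P(\Delta(S)\ge c\min\{M,\Psi\})>\delta$.*

*(c) We have*

$$
\sup_{\mathcal C}\mathbb E[\Delta(S)]\asymp\min\Big\{M,\ \frac{G^2}{n\beta}+\frac{G\varepsilon}{\beta}+\frac{n\varepsilon^2}{k\beta}\Big\}.
$$

*The lower bounds are attained with $d=1$, an infinitely differentiable loss, and a deterministic symmetric algorithm.*

**Remark IV.9** (How many replacements are needed)**.** Take $k=1$ and $\beta=\infty$. The right-hand side of Eq. (I.1) is then zero. Yet part (b) gives a gap of order $M$ with probability greater than $e^{-4}$, for every $n$. Thus Eq. (I.1) has no nontrivial high-probability analogue at radius one. By part (c), its factor $n$ cannot be removed at radius one either.

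Now fix $\delta,G,M,\beta$ and let $\varepsilon\lesssim n^{-1/2}$. The worst-case gap at confidence $1-\delta$ is $O(n^{-1/2})$ if and only if $k=\Omega(\sqrt n)$.

## V. Applications

Throughout this section, $0\le f\le M$, $\delta\in(0,1/e]$ and $\ell=\log(1/\delta)$.

### A. Smooth Losses and Gradient Descent

Suppose each $f(\cdot;\mathbf z)$ has an $L$-Lipschitz gradient. Nonnegativity then gives the self-bounding inequality $\|\nabla f\|_2^2\le2Lf$ (see [22]).

**Corollary V.1.** *Run gradient descent on $F_S$ with step size $1/L$. Let $A(S)$ be the first iterate of smallest gradient norm among $\mathbf w_0,\dots,\mathbf w_{T-1}$. Fix $k\in[n]$ and $\beta>0$. With probability at least $1-\delta$, if $\beta_k(S)\ge\beta$, then*

$$
\Delta(S)\lesssim\frac{LM}{\beta}\Big(\frac\ell n+\frac1{\sqrt T}+\frac n{kT}\Big)+\frac{M\ell}k+M\sqrt{\frac\ell n}.
$$

*Proof.* Step $t$ decreases $F_S$ by at least $\|\nabla F_S(\mathbf w_t)\|_2^2/(2L)$, so $\varepsilon_S^2\le2LM/T$. Also $G_S^2\le8LM$. Apply Theorem IV.2 with $\gamma=8LM/(n\beta)$, $D=2nLM/(T\beta)$ and $\sigma=M$. □

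For $k\ge\sqrt{n\ell}$, taking $T=n$ gives $\Delta(S)\lesssim M(1+L/\beta)\sqrt{\ell/n}$. With the same estimate of $\varepsilon_S$, Eq. (I.1) needs $T$ of order $n^{3/2}$ to reach $n^{-1/2}$ in expectation.

The next result gives a faster rate when the training error is small.

**Corollary V.2.** *There is a universal constant $C$ such that, for any algorithm, with probability at least $1-\delta$, every $k$ with $n\beta_k(S)\ge CL\bar\ell$ satisfies*

$$
F(A(S))\le2F_S(A(S))+C\Big(\frac{L\varepsilon_S^2}{\beta_k(S)^2}+\frac{n\varepsilon_S^2}{k\beta_k(S)}+\frac{M\bar\ell}k\Big).
$$

*Proof.* Let $H=F(A(S))+F_S(A(S))$. Then $G_S^2\le4LH$ and $\sigma_S^2\le MH$. By Corollary IV.3, the condition on $\beta_k(S)$ and Young's inequality, $\Delta(S)$ is at most $H/3$ plus a constant times the bracket above. Rearranging gives the claim. □

### B. Uniform Stability and Two-sided Conditions

Our argument uses only the sum of two retraining gains.

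**Theorem V.3.** *Suppose that, for all $S,S'$ and all $J$ with $1\le|J|\le k$,*

$$
R(S,S_J)+R(S_J,S)\le2D+2\gamma|J|^2. \tag{V.1}
$$

*Then, with probability at least $1-\delta$,*

$$
\Delta(S)\lesssim\gamma\ell+\sqrt{\gamma D}+\frac{D+M\ell}k+M\sqrt{\frac\ell n}.
$$

**Remark V.4** (Comparison with uniform stability)**.** The left-hand side of Eq. (V.1) equals

$$
\sum_{i\in J}\big[f(A(S);\mathbf z_i')-f(A(S);\mathbf z_i)-f(A(S_J);\mathbf z_i')+f(A(S_J);\mathbf z_i)\big]. \tag{V.2}
$$

If one replacement changes every loss value by at most $\gamma$, then Eq. (V.1) holds with $D=0$ and $k=n$. Applying Theorem V.3 to $f$ and to $M-f$ recovers Eq. (II.1), due to [9].

Condition (V.1) is strictly weaker. For example, a rule with loss $M$ on its training points and loss $0$ elsewhere satisfies it with $D=\gamma=0$, but has uniform stability $M$.

**Remark V.5** (The obstruction at radius one)**.** Suppose conditions 1–3 of Definition IV.7 hold with $k=1$, but with an absolute value in place of the positive part in Definition III.1. Then $|R|\le\alpha:=(n\varepsilon^2+4G^2/n)/\beta$ on neighboring samples.

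Let $S^{\mathbf y}$ denote $S$ with a fixed position set to $\mathbf y$. By Eq. (III.1), the difference $f(A(S^{\mathbf y});\mathbf z)-f(A(S^{\mathbf y});\mathbf z')$ is within $2\alpha$ of $V(S^{\mathbf z})-V(S^{\mathbf z'})$, which does not depend on $\mathbf y$. Hence Eq. (V.2) is at most $4\alpha|J|^2$ for every $J$. Theorem V.3 then gives $\Delta(S)\lesssim\alpha\ell+M\sqrt{\ell/n}$ with probability at least $1-\delta$. The failure in Remark IV.9 therefore comes from samples on which retraining increases the training loss.

## VI. Proofs on Main Generalization Results

### A. An Inequality on the Discrete Cube

The upper tail bounds follow from a deterministic statement. It says that an approximately monotone field cannot have a large average on a large subset of the cube.

**Proposition VI.1.** *Let $k\in[n]$, $\ell\ge1$, $M>0$ and $\gamma,D,\sigma\ge0$. Let $\mathcal X\subseteq\{-1,1\}^n$ satisfy $|\mathcal X|\ge e^{-\ell}2^n$. For each $x\in\mathcal X$, let $b(x)\in\mathbb R^n$ and $g(x)\in[0,\infty)^n$ satisfy*

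$$
\|g(x)\|_2^2\le n\gamma,\qquad\|b(x)\|_2^2\le n\sigma^2,\qquad\frac1n\sum_{i=1}^n\min\{b_i(x),M\}\ge t. \tag{VI.1}
$$

*Suppose that, whenever $x,y\in\mathcal X$ differ exactly on a set $J$ with $1\le|J|\le k$,*

$$
b_J(x)+b_J(y)\le2D+g_J(x)^2+g_J(y)^2. \tag{VI.2}
$$

*Then $t\lesssim\gamma\ell+\sqrt{\gamma D}+(D+M\ell)/k+\sigma\sqrt{\ell/n}$.*

We need three lemmas. The first turns pairwise inequalities into a bound on reciprocal partition functions.

**Lemma VI.2.** *Let $\mathcal Y$ be finite, and let $a:\mathcal Y^2\to(0,\infty)$ satisfy $a(x,y)a(y,x)\ge1$ for all $x,y$. Then $\sum_x\big(\sum_ya(x,y)\big)^{-1}\le1$.*

*Proof.* Put $u_x=(\sum_ya(x,y))^{-1}$. The arithmetic–geometric mean inequality gives

$$
\sum_xu_x=\frac12\sum_{x,y}\big(u_x^2a(x,y)+u_y^2a(y,x)\big)\ge\Big(\sum_xu_x\Big)^2. \qquad\square
$$

Let $s(x)=1/(1+e^{-x})$, and let $\varphi_\lambda(x)=\lambda s'(\lambda x)$ be the logistic density. For an even probability density $r$, define

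$$
h_{\lambda,r}(b)=\int\big(2s(\lambda(b+\eta))-1\big)r(\eta)\,d\eta=2\int_0^b(\varphi_\lambda*r)(x)\,dx.
$$

The two expressions agree because they vanish at $b=0$ and have the same derivative. If $r\le1/2$, then $|h_{\lambda,r}(b)|\le\min\{1,|b|\}$.

Gibbs weights at inverse temperature $\lambda$ will control averages of $h_{\lambda,r}(b_i)$. To recover averages of $b_i$ itself, we mix infinitely many temperatures. The construction uses the classical self-decomposability of the logistic law [19].

**Lemma VI.3.** *There is a constant $c_0\in[1/3,1/2]$ with the following property. Let $\lambda_0\ge2$ and $\lambda_j=2^j\lambda_0$. There exist even densities $r_j\le1/2$ and weights $\omega_j>0$ such that*

$$
\sum_{j\ge0}\omega_j=1,\qquad\sum_{j\ge0}\omega_j\lambda_j\le3\lambda_0,\qquad\sum_{j\ge0}\omega_jh_{\lambda_j,r_j}(b)\ge c_0\min\{b,1\}\quad\text{for all }b\in\mathbb R.
$$

*Proof.* Define $U$ by $U(0)=0$ and $U'(x)=\operatorname{sgn}(x)\min\{1,(|x|-1)_+\}$. Then

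$$
\int e^{-U}=2\Big(1+\int_0^1e^{-y^2/2}dy+e^{-1/2}\Big)\in[4,6].
$$

Hence $q=(c_0/2)e^{-U}$ is a density for some $c_0\in[1/3,1/2]$. It equals its maximum $c_0/2$ on $[-1,1]$, so

$$
2\int_0^bq\ge c_0\min\{b,1\}\quad\text{for all }b\in\mathbb R. \tag{VI.3}
$$

Put $\theta_j=\pi/\lambda_j$. The characteristic function of $\varphi_{\lambda_j}$ is $y\mapsto\theta_jy/\sinh(\theta_jy)$. For $j\ge1$, let

$$
\nu_j(x)=\frac{\lambda_j}{2\pi\cosh(\lambda_jx/2)}
$$

be the hyperbolic secant density. It has characteristic function $1/\cosh(\theta_jy)$, mean zero and variance $\theta_j^2$. Since $\theta_j\le\pi/4$, its moment generating function on $[-1,1]$ is $1/\cos(\theta_jy)$. Comparing characteristic functions gives

$$
\varphi_{\lambda_{j-1}}=\varphi_{\lambda_j}*\nu_j. \tag{VI.4}
$$

We have $|U'|\le1$ and $0\le U(x+y)-U(x)-U'(x)y\le y^2/2$. Therefore

$$
1-U'(x)y-\frac{y^2}2\le\frac{q(x+y)}{q(x)}\le e^{-U'(x)y}.
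$$

Integrating against $\nu_j$ yields

$$
(1-\theta_j^2/2)\,q\le q*\nu_j\le q/\cos\theta_j. \tag{VI.5}
$$

Let $a_j=\sin\theta_j/\theta_j$. Then $a_{j-1}=a_j\cos\theta_j$ and $a_j\uparrow1$. Set $\omega_0=a_0$ and $r_0=q$. For $j\ge1$, set

$$
\omega_j=a_j-a_{j-1}=a_j(1-\cos\theta_j),\qquad r_j=\frac{a_jq-a_{j-1}\,q*\nu_j}{\omega_j}.
$$

The upper bound in Eq. (VI.5) shows that $r_j$ is an even probability density. The lower bound, together with $(1+\theta_j^2/2)\cos\theta_j\le1$, shows that $r_j\le2q\le1/2$. The weights sum to one, and

$$
\sum_{j\ge0}\omega_j\lambda_j\le\lambda_0+\sum_{j\ge1}\frac{\lambda_j\theta_j^2}2=\lambda_0+\frac{\pi^2}{2\lambda_0}\le3\lambda_0.
$$

Finally, Eq. (VI.4) makes the following sum telescope:

$$
\sum_{j=0}^m\omega_j\,\varphi_{\lambda_j}*r_j=a_m\,\varphi_{\lambda_m}*q.
$$

The right-hand side converges to $q$ in $L^1$. Thus $\sum_j\omega_jh_{\lambda_j,r_j}(b)=2\int_0^bq$, and Eq. (VI.3) completes the proof. □

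The third lemma bounds the effect of the quadratic term $g_J^2$ at one temperature.

**Lemma VI.4.** *Let $N=np$ satisfy $0<N\le k/8$ and $N\gamma\le1/32$, where $k\in[n]$ and $\gamma>0$. Let $\lambda>0$, $b\in\mathbb R^n$, and $g\in[0,\infty)^n$ with $\|g\|_2^2\le n\gamma$. Let $I$ contain each $i\in[n]$ independently with probability $p$. Independently of $I$, let $\eta_1,\dots,\eta_n$ be i.i.d. with an even density $r\le1/2$. Define*

$$
Z=\sum_{J\subseteq I}\exp\big(\lambda(g_J^2-b_J-\eta_J)\big).
$$

*Then*

$$
\mathbb E\Big[\mathbf 1_{\{|I|\le k\}}\frac{2^{|I|}}Z\Big]\ge\frac14\exp\Big(p\sum_{i=1}^nh_{\lambda,r}(b_i)-p^2\|b\|_2^2-\frac{2048N^2\gamma}\lambda\Big).
$$

*Proof. Step 1: change of measure.* Write $h=h_{\lambda,r}$, $m_i=b_i+\eta_i$ and $Z_0=\prod_{i\in I}(1+e^{-\lambda m_i})$. The variable $2^{|I|}/Z_0=\prod_{i\in I}2s(\lambda m_i)$ has expectation

$$
\Pi=\prod_{i=1}^n(1+ph(b_i))\ge\exp\Big(p\sum_ih(b_i)-p^2\|b\|_2^2\Big).
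$$

Here we used $p\le1/8$ and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

Let $Q$ be the probability measure with density $2^{|I|}/(\Pi Z_0)$. The expectation in the lemma equals $\Pi\,\mathbb E_Q[\mathbf 1_{\{|I|\le k\}}Z_0/Z]$. It therefore suffices to prove

$$
Q\big(|I|\le k,\ \log(Z/Z_0)\le2048N^2\gamma/\lambda\big)\ge1/4. \tag{VI.6}
$$

Under $Q$, the pairs $(\mathbf 1_{\{i\in I\}},m_i)$ remain independent. Moreover,

$$
Q(i\in I)=\frac{p(1+h(b_i))}{1+ph(b_i)}\le2p,
$$

$$
Q(i\in I,\ m_i\in dm)=\frac{2p\,s(\lambda m)\,r(m-b_i)}{1+ph(b_i)}\,dm\le2p\,s(\lambda m)\,dm.
$$

Put $u_i=(m_i)_++1/\lambda$ for $i\in I$, and $u_i=\infty$ otherwise. Since $\int_{-\infty}^0s(\lambda m)\,dm=(\log2)/\lambda$, we get $Q(u_i\le u)\le2pu$ for all finite $u>0$. By the quantile coupling, we may assume that $u_i\ge\xi_i/(2p)$, where the $\xi_i$ are independent and uniform on $(0,1)$.

*Step 2: three events.* For $y>0$, let $H(y)=\sum_ig_i\mathbf 1_{\{u_i\le g_iy\}}$. Consider

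$$
E_1=\{|I|\le k\},\qquad E_2=\{H(y)\le8N\gamma y\ \text{ for all }y>0\},\qquad E_3=\Big\{\sum_ie^{-\lambda u_i/4}\le\frac{32N}\lambda\Big\}.
$$

We have $\mathbb E_Q|I|\le2N\le k/4$ and

$$
\mathbb E_Q[e^{-\lambda u_i/4}]\le\int_0^1e^{-\lambda\xi/(8p)}d\xi\le\frac{8p}\lambda.
$$

By Markov's inequality, $E_1$ and $E_3$ each fail with probability at most $1/4$.

For $E_2$, we use a weighted form of Daniels' inequality [20], which we prove directly. For $g_i>0$, let

$$
Y_i(y)=\frac{\mathbf 1_{\{\xi_i\le2pg_iy\}}}{\min\{1,2pg_iy\}}.
$$

As $y$ decreases, the $Y_i$ are independent nonnegative martingales with mean one. Also,

$$
\frac{H(y)}y\le\sum_{i:\,g_i>0}2pg_i^2Y_i(y),
$$

and the right-hand side has mean at most $2N\gamma$. Doob's maximal inequality over rational $y$, together with the right-continuity of $H$, gives $Q(E_2^c)\le1/4$. Hence $Q(E_1\cap E_2\cap E_3)\ge1/4$.

*Step 3: comparison of $Z$ and $Z_0$.* Work on this intersection, and put $\kappa=16N\gamma\le1/2$. Let $J\subseteq I$. In the expansion of $g_J^2$, assign each pair of indices to the one with the larger ratio $u_i/g_i$. This gives

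$$
g_J^2\le2\sum_{i\in J:\,g_i>0}g_iH(u_i/g_i)\le\kappa\sum_{i\in J}u_i.
$$

Consequently, $Z\le\prod_{i\in I}(1+e^{-\lambda m_i+\kappa\lambda u_i})$.

For $y\ge0$, we have $\log(1+e^{x+y})-\log(1+e^x)\le y\min\{1,e^{x+y}\}$. We also have

$$
\min\{1,e^{-\lambda m_i+\kappa\lambda u_i}\}\le e^{1-\lambda u_i/2}.
$$

Indeed, $-\lambda m_i=1-\lambda u_i$ if $m_i\ge0$, and $\lambda u_i=1$ if $m_i<0$. Using $y\le4e^{y/4-1}$ and then $E_3$, we obtain

$$
\log\frac Z{Z_0}\le\kappa\sum_{i\in I}\lambda u_ie^{1-\lambda u_i/2}\le4\kappa\sum_{i\in I}e^{-\lambda u_i/4}\le\frac{2048N^2\gamma}\lambda.
$$

This proves Eq. (VI.6). □

*Proof of Proposition VI.1.* We may assume $t>0$. By enlarging the parameters and taking limits, we may assume $\gamma,D,\sigma>0$. Replacing $M$ by $\max\{M,D/\ell\}$ preserves the hypotheses and changes the claimed bound by at most a factor of two. Now divide $b,t,D,\gamma,\sigma$ by $M$, and $g$ by $\sqrt M$. We are left with the case $M=1$ and $D\le\ell$. Set

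$$
N=\min\Big\{\frac k8,\ \frac1{32\gamma},\ \frac{\sqrt{n\ell}}\sigma\Big\},\qquad p=\frac Nn,\qquad\lambda_0=2+N\sqrt{\frac\gamma D}.
$$

Take $\lambda_j,r_j,\omega_j$ from Lemma VI.3, and fix $j$. Draw $I$ as in Lemma VI.4, and draw independent variables $\zeta_1,\dots,\zeta_n$ with density $r_j$. For $x\in\mathcal X$, put $\eta_i(x)=x_i\zeta_i$ and

$$
Z(x)=\sum_{J\subseteq I}\exp\big(\lambda_j(g_J(x)^2-b_J(x)-\eta_J(x))\big).
$$

Suppose $|I|\le k$. Fixing the coordinates outside $I$ partitions the cube into $2^{n-|I|}$ subcubes. Let $\mathcal Y$ be the part of $\mathcal X$ in one of them. For $x,y\in\mathcal Y$ differing exactly on $J$, define

$$
a(x,y)=\exp\big(\lambda_j(D+g_J(x)^2-b_J(x)-\eta_J(x))\big).
$$

Since $\eta_J(x)+\eta_J(y)=0$, Eq. (VI.2) gives $a(x,y)a(y,x)\ge1$. This also holds when $x=y$. Furthermore, $\sum_{y\in\mathcal Y}a(x,y)\le e^{\lambda_jD}Z(x)$. Lemma VI.2 therefore gives $\sum_{x\in\mathcal Y}1/Z(x)\le e^{\lambda_jD}$. Summing over the subcubes, we obtain

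$$
\sum_{x\in\mathcal X}\mathbf 1_{\{|I|\le k\}}\frac{2^{|I|}}{Z(x)}\le2^ne^{\lambda_jD}\le|\mathcal X|\,e^{\ell+\lambda_jD}.
$$

For fixed $x$, the variables $\eta_i(x)$ are i.i.d. with density $r_j$, because $r_j$ is even. Take expectations, apply Lemma VI.4 to each $x$, and use Jensen's inequality for the average over $\mathcal X$. The result is

$$
\frac p{|\mathcal X|}\sum_{x\in\mathcal X}\sum_{i=1}^nh_{\lambda_j,r_j}(b_i(x))\le\ell+\log4+\lambda_jD+\frac{N^2\sigma^2}n+\frac{2048N^2\gamma}{\lambda_j}.
$$

Multiply by $\omega_j$ and sum over $j$. Lemma VI.3 and Eq. (VI.1) give

$$
\frac{Nt}3\le\ell+\log4+3\lambda_0D+\frac{N^2\sigma^2}n+\frac{2048N^2\gamma}{\lambda_0}.
$$

Substituting $\lambda_0$ and using $D\le\ell$, we find

$$
\frac t3\le\frac{9\ell}N+2051\sqrt{\gamma D}+\sigma\sqrt{\frac\ell n}.
$$

The claim follows from $1/N\le8/k+32\gamma+\sigma/\sqrt{n\ell}$. □

### B. Proofs of the Upper Bounds

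We pass to the cube by the standard device of swapping examples with an independent copy, as in [9], [18].

*Proof of Theorem IV.2.* Let $B>0$ be the bracket in Eq. (IV.1). Let $\mathcal B$ be the set of samples that satisfy $\gamma_S\le\gamma$, $D_S\le D$, $\sigma_S\le\sigma$ and $\Delta(S)-\tau_M(S)>CB$. Suppose $\mathbb P(\mathcal B)>\delta$.

For $S\in\mathcal B$ we have $\beta_k(S)>0$. Put $g_i=v_i/\sqrt{n\beta_k(S)}$. Call a pair $(S,S')$ *marked* if $S\in\mathcal B$ and

$$
\min_{1\le|J|\le k}\beta_{S_J,A(S)}\ge\beta_k(S),\qquad\|g\|_2^2\le8n\gamma,\qquad\|b\|_2^2\le8n\sigma^2,
$$

$$
\frac1n\sum_i\min\{b_i,M\}\ge CB-\sigma\sqrt{8/n}.
$$

Fix $S\in\mathcal B$. The first condition has probability at least $1/2$ over $S'$. The second and third each fail with probability at most $1/8$, by Markov's inequality. The average in the fourth has independent summands, mean $\Delta(S)-\tau_M(S)$ and variance at most $\sigma^2/n$. By Chebyshev's inequality, it also fails with probability at most $1/8$. Thus a pair is marked with probability greater than $\delta/8\ge e^{-4\ell}$.

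For $x\in\{-1,1\}^n$, exchange $\mathbf z_i$ and $\mathbf z_i'$ whenever $x_i=-1$, and call the resulting pair $(S(x),S'(x))$. Each such exchange preserves the law of $(S,S')$. Hence, for some realization of $(S,S')$, the set $\mathcal X$ of sign vectors giving marked pairs has at least $e^{-4\ell}2^n$ elements. Let $b(x)$ and $g(x)$ be the vectors associated with these pairs.

Suppose $x,y\in\mathcal X$ differ exactly on $J$, where $1\le|J|\le k$. Then $S(y)=S(x)_J$. Eqs. (III.1) and (III.2) give

$$
b_J(x)+V(S(x))-V(S(y))\le D+g_J(x)^2.
$$

Add the same inequality with $x$ and $y$ interchanged. The terms in $V$ cancel, which proves Eq. (VI.2). Proposition VI.1, with parameters $8\gamma$, $D$, $\sqrt8\sigma$ and $4\ell$, now gives $CB-\sigma\sqrt{8/n}\le C_1B$ for a universal constant $C_1$. This is a contradiction if $C>C_1+\sqrt8$. □

*Proof of Theorem V.3.* Let $B$ be the claimed bound, and suppose $\mathbb P(\Delta(S)>CB)>\delta$. Mark the pairs with $\frac1n\sum_ib_i\ge CB-M\sqrt{8/n}$. By Chebyshev's inequality, they have probability greater than $7\delta/8$.

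Construct $\mathcal X$ as above, and take $g_i=\sqrt\gamma$ and $\sigma=M$. By Eq. (III.1), condition (V.1) gives Eq. (VI.2). Proposition VI.1 yields the same contradiction. □

*Proof of Corollary IV.3.* Let $\Gamma=\{2^iM/n^2:0\le i\le\lceil3\log_2n\rceil\}$. Apply Theorem IV.2 to every $(\gamma,D,\sigma)\in\Gamma^3$ and every $k\le n$ that is a power of two. There are $O(\log^4(en))$ choices, so a union bound replaces $\ell$ by $O(\bar\ell)$.

If one of $\gamma_S,D_S,\sigma_S$ exceeds $Mn$, the claim follows from $\Delta(S)\le M$. Otherwise, round each of them up to $\Gamma$. This replaces a value $u$ by at most $2u+M/n^2$. The additional terms are $O(\gamma_S+(D_S+M\bar\ell)/k)$.

For general $k$, use the largest power of two not exceeding $k$, and note that $\beta_k(S)$ is nonincreasing in $k$. □

*Proof of Proposition IV.6.* The samples $S_I$ and $S$ have the same law. Hence Eq. (III.1) gives $\mathbb E[R(S,S_I)]=\mathbb E[b_I]=k\,\mathbb E[\Delta(S)]$. Now apply Eq. (III.2) and $v_I^2\le k\sum_{i\in I}v_i^2$. □

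### C. Proof of Theorem IV.8

Part (a) follows from $\Delta(S)\le M$ and Theorem IV.2 with $\gamma=4G^2/(n\beta)$, $D=n\varepsilon^2/\beta$ and $\sigma=M$.

For the upper bound in (c), apply Proposition IV.6 with a block size $j\le k$. It gives

$$
\mathbb E[\Delta(S)]\le\frac{4G^2j}{n\beta}+\frac{n\varepsilon^2}{j\beta}.
$$

Take $j=\min\{k,\lfloor n\varepsilon/G\rfloor+1\}$.

The lower bounds use three examples, all realized in the same way. Let $\mathcal Z$ be finite and $\rho$ uniform. For each multiset $S$, we prescribe values $\psi_S(\mathbf z)\in[0,M/2]$ and slopes $\chi_S(\mathbf z)\in[0,G]$. Assign widely separated points $A(S)\in\mathbb R$ to the finitely many multisets. Then there is an infinitely differentiable loss with $0\le f\le M$, $|f'|\le G$ and

$$
f(A(S);\mathbf z)=M/4+\psi_S(\mathbf z),\qquad f'(A(S);\mathbf z)=\chi_S(\mathbf z).
$$

To obtain it, interpolate the values slowly within $[M/4,3M/4]$ by a function that is constant near each $A(S)$. Then add at each $A(S)$ a narrow odd bump whose slope is $\chi_S(\mathbf z)$ at the center and at most $\chi_S(\mathbf z)$ in absolute value.

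Condition 3 of Definition IV.7 is equivalent to

$$
R(S,\widetilde S)\le\frac{n\,F_{\widetilde S}'(A(S))^2}{2\beta} \tag{VI.7}
$$

whenever $\widetilde S$ differs from $S$ in at most $k$ positions. Below, $T(S)$ is the set of distinct entries of $S$. We write $j\le k$ for the number of positions of $\widetilde S$ whose entries lie outside $T(S)$.

**Example 1: the stationarity terms.** Let $\mathcal Z=[2n]$ and

$$
t=\min\Big\{\frac M2,\ \frac1{2\beta}\max\Big\{\frac{G^2}n,\ G\varepsilon,\ \frac{n\varepsilon^2}k\Big\}\Big\}.
$$

Set $(\psi_S,\chi_S)=(0,\varepsilon)$ on $T(S)$, and $(\psi_S,\chi_S)=(t,G)$ elsewhere. Then $\varepsilon_S=\varepsilon$, $R(S,\widetilde S)=tj$, and

$$
F_{\widetilde S}'(A(S))=\varepsilon+(G-\varepsilon)j/n\ge\max\{\varepsilon,Gj/n\}.
$$

The square of the last expression is at least each of $G^2j/n^2$, $G\varepsilon j/n$ and $\varepsilon^2j/k$. Hence Eq. (VI.7) holds. Since $\Delta(S)\ge t/2$ for every $S$, this proves the lower bound in (c).

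From now on, $\ell=\log(1/\delta)\ge4$.

**Example 2: the sampling term.** Let $\mathcal Z=\{-1,1\}$, $\psi_S(z)=M(1-z)/4$ and $\chi_S=0$. Then $R=0$ and $\Delta(S)=\frac M{4n}\sum_iz_i$.

Split the sample into $u=\min\{n,\lfloor\ell/4\rfloor\}$ blocks, each of size at least $n/(2u)$. By symmetry and the Paley–Zygmund inequality, the sum in a block is at least half the square root of its size with probability at least $3/32$. Since $(3/32)^u>e^{-\ell}$, with probability greater than $\delta$ we have

$$
\Delta(S)\ge\frac M4\sqrt{\frac u{8n}}\gtrsim M\min\{1,\sqrt{\ell/n}\}.
$$

**Example 3: the terms linear in $\ell$.** Put

$$
a=M/8,\qquad m=\min\{k,\lceil an\beta/G^2\rceil\},\qquad\ell_0=\min\{\ell,m\}.
$$

Then

$$
\frac{M\ell_0}m\gtrsim\min\Big\{M,\ \frac{M\ell}k+\frac{G^2\ell}{n\beta}\Big\}. \tag{VI.8}
$$

We produce a gap of order $M\ell_0/m$ with probability greater than $\delta$. If $200m>\sqrt{n\ell_0}$, Example 2 already does so. We therefore assume $200m\le\sqrt{n\ell_0}$.

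The algorithm will select the best of many random features, but only when that feature wins by a margin. A unique extreme feature is also used in [11], and testing a margin before releasing an output is familiar from differential privacy [21].

*Construction.* Let $\mathcal Z=\{0,1\}^K\times[n^2]$, with $K\ge2$ chosen below. Write $z^{(\alpha)}$ for the $\alpha$th bit of $\mathbf z$, and call the last coordinate its tag. Define

$$
N_\alpha(S)=\sum_{\mathbf z\in T(S)}z^{(\alpha)},\qquad W(S)=2n-|T(S)|-\max_\alpha N_\alpha(S)\in[0,2n].
$$

Call $S$ *separated with winner $\alpha$* if $|T(S)|=n$ and $N_\alpha(S)\ge N_{\alpha'}(S)+2m$ for all $\alpha'\ne\alpha$. Set $\chi_S(\mathbf z)=G\,\mathbf 1_{\{\mathbf z\notin T(S)\}}$ and

$$
\psi_S(\mathbf z)=\begin{cases}a\,(3-z^{(\alpha)}),&\text{if }S\text{ is separated with winner }\alpha,\\[2pt] a\big(W(S)/n+2\cdot\mathbf 1_{\{\mathbf z\in T(S)\}}\big),&\text{otherwise.}\end{cases}
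$$

In both cases, $0\le\psi_S\le M/2$ and $\sum_i\psi_S(\mathbf z_i)=a(W(S)+2n)$. Also $\varepsilon_S=0$ and $F_{\widetilde S}'(A(S))=Gj/n$.

*Verification of Eq.* (VI.7)*.* In passing from $S$ to $\widetilde S$, the quantities $|T|$ and $N_\alpha$ increase by at most $j$. If $S$ is not separated, it follows that

$$
R(S,\widetilde S)=a\big(W(S)-2j-W(\widetilde S)\big)\le0.
$$

Suppose $S$ is separated with winner $\alpha$. Let $u=|T(S)\setminus T(\widetilde S)|$ and $u'=|T(\widetilde S)\setminus T(S)|\le j$. Then $n-|T(\widetilde S)|=u-u'\ge0$. The sum of $\psi_S$ over the entries of $\widetilde S$ is at most $a(3n-N_\alpha(\widetilde S))$. Therefore

$$
\begin{aligned}
\frac{R(S,\widetilde S)}a&\le\max_{\alpha'}N_{\alpha'}(\widetilde S)-N_\alpha(\widetilde S)-(u-u')\\
&\le(u+u'-2m)_+-(u-u')\le2(j-m)_+.
\end{aligned}
$$

If $m=k$, the last expression vanishes. Otherwise $m\ge an\beta/G^2$, and

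$$
2a(j-m)_+\le\frac{aj^2}{2m}\le\frac{G^2j^2}{2n\beta}.
$$

Thus Eq. (VI.7) holds in all cases.

*Probability of a large gap.* Let $X\sim\operatorname{Bin}(n,1/2)$, $P_i=\mathbb P(X=i)$ and $h=\lceil n\ell_0/(200m)\rceil$. Our assumption on $m$ gives

$$
\max\{\sqrt n,2m\}\le h\le\frac{n\ell_0}{100m}\le\frac n{100}.
$$

Put $x_0=n/2+h$ and $\theta=\mathbb P(X>x_0)\in(0,1/2]$. From $P_{i+1}/P_i=(n-i)/(i+1)$, we obtain

$$
P_{i+1}\le e^{-4h/n}P_i\quad\text{if }i>x_0,\qquad P_{i+1}\ge e^{-15h/n}P_i\quad\text{if }i+1\le n/2+3h.
$$

The first inequality and $h\ge\sqrt n$ give $\mathbb P(X>x_0+h)\le\theta/2$. Hence $\mathbb P(x_0<X\le x_0+h)\ge\theta/2$. Shifting this window by $2m\le h$ and using the second inequality, we get

$$
\mathbb P(X>x_0+2m)\ge\frac\theta2e^{-30hm/n}\ge\frac\theta2e^{-0.3\ell}.
$$

Choose $K=\lceil1/\theta\rceil$. Then $K\theta\ge1$ and $(1-\theta)^{K-1}\ge1/4$. With probability at least $1/2$, all $n$ tags are distinct. Given this event, the $N_\alpha(S)$ are independent copies of $X$. Consider the event that the tags are distinct, one count exceeds $x_0+2m$, and all other counts are at most $x_0$. Its probability is at least

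$$
\frac12\cdot K\cdot\frac\theta2e^{-0.3\ell}\cdot(1-\theta)^{K-1}\ge\frac{e^{-0.3\ell}}{16}>e^{-\ell},
$$

where we used $\ell\ge4$. On this event, $S$ is separated with some winner $\alpha$, and

$$
\Delta(S)=a\Big(\frac{N_\alpha(S)}n-\frac12\Big)\ge\frac{ah}n\ge\frac{M\ell_0}{1600m}.
$$

By Eq. (VI.8), the three examples together cover every term of $\Psi$, each truncated at $M$. The example with the largest lower bound proves part (b). □

## VII. Conclusion

We have determined, up to universal constants, what the algorithm-dependent quantity of [1] guarantees for bounded Lipschitz losses at every replacement radius. At radius one it controls only the expected gap, and the factor $n$ on the squared stationarity error is necessary. At radius $k$, that factor becomes $n/k$, and exponential tails hold at the unavoidable cost of $M\log(1/\delta)/k$. The upper bound applies to arbitrary algorithms and needs its hypotheses only around the observed sample.

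Two questions remain. First, $\beta_k(S)$ involves many retrained models, and it would be useful to certify lower bounds on it efficiently. Second, our lower bounds do not restrict the smoothness constant or $\sigma_S$, so sharper rates may hold when either is small.
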